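# Scale-free Stochastic Almost State Synchronization by Nonlinear Protocols for Agents Driven by Lévy White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear protocols can make the RMS synchronization error of identical non-introspective agents arbitrarily small only if the channel from the disturbance to the output is left invertible and has no zeros in the open right half plane. This paper shows that nonlinear protocols need these properties only for the Gaussian part of the disturbance. The agents are stabilizable and detectable, have no exponentially unstable modes, and are driven by independent Lévy white noises with a known common law and finite variance. The graph is unknown and contains a directed spanning tree. We give necessary and sufficient conditions for scale-free stochastic almost state synchronization. Besides input matching and the condition on the Gaussian part, each jump must be an odd function of its visible component. Under this jump condition we also determine the best achievable accuracy. The protocols are finite-dimensional, time-invariant and globally Lipschitz, and use no information about the graph or its size.

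## I. Introduction

A multi-agent system (MAS) achieves state synchronization when the differences between the states of its agents tend to zero. The agents are *non-introspective* if they measure only their outputs relative to those of their neighbors. A protocol is *scale-free* if it is designed from the agent model alone. Under persistent disturbances one asks for *almost* synchronization: tuning the protocol should make the error as small as desired.

For bounded deterministic disturbances, nonlinear adaptive scale-free protocols are developed in [3], [4]. For white noise, the literature uses linear protocols. The RMS error is then an $H_2$ norm, and the problem is a network version of $H_2$ almost disturbance decoupling [5]. Solvability conditions were given in [2]. Liu, Saberi, Stoorvogel and Nojavanzadeh [1] obtained a scale-free design together with its solvability conditions. Two of these conditions concern the disturbance:

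1. it must enter through the input channels;
2. the system from the disturbance to the output must be left invertible and minimum phase.

The reduction to an $H_2$ norm in [1] keeps only the covariance of the noise. We ask whether the two conditions are necessary for the stochastic problem itself, where the protocol may be nonlinear and the white noise need not be Gaussian.

The closest earlier results concern estimation for a single system. Kwakernaak and Sivan [6] showed that unstable zeros prevent perfect linear filtering. Van Handel [7] characterized perfect nonlinear filtering by an abstract invertibility property, with explicit criteria for finite-state and linear Gaussian models. For Lévy-driven linear systems, the noise is recovered under a minimum-phase assumption in [8], [9], and by noncausal linear operations in [10]. We also draw on two classical ideas. Non-minimum-phase, non-Gaussian time series can have nonlinear optimal predictors [11], and jumps can be separated from a diffusion by thresholding short increments [12].

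In this paper, we answer the question for all square-integrable Lévy noises, under the remaining assumptions of [1] on the agents and the graph.

- The first condition is still necessary. The second is needed only for the Gaussian part, and the jumps must instead be *decodable* from relative measurements. Together these conditions are necessary and sufficient (Theorem 2).
- For decodable jumps, we give the best achievable accuracy and a scale-free family of protocols that approaches it on every admissible graph (Theorem 1).
- In particular, observable agents with matched noise that has no Gaussian part can be almost synchronized, whatever their zeros and however many disturbance channels they have (Corollary 1).

The main difficulty is that an agent sees each jump multiplied by an unknown graph-dependent factor, whereas the decoding map is nonlinear. Lemma 3 removes this factor using the localized information exchange.

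### Notations and Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and
$$\|v\|_{RMS}=\limsup_{t\to\infty}\big(\mathbf E|v(t)|^2\big)^{1/2}.$$
On stacked vectors, an $N\times N$ graph matrix acts on the agent index and all other matrices act on each agent's component. Thus $LCx$ means $(L\otimes C)x$.

A weighted directed graph with weights $a_{ij}\ge0$, $a_{ii}=0$, has the Laplacian $L=[\ell_{ij}]$, where $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. The matrix $e^{-Lt}$ is row stochastic for $t\ge0$. The graph contains a directed spanning tree if and only if $L$ has rank $N-1$. Let $\mathbb L$ be the set of all such Laplacians, of all sizes $N\ge2$.

For $L\in\mathbb L$ there is a unique probability vector $\pi$ with $\pi^TL=0$. It depends continuously on $L$, and $-(L+\mathbf 1\pi^T)$ is Hurwitz. We put $\Pi=I-\mathbf 1\pi^T$, so that $\Pi L=L\Pi=L$. The compact sets
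$$\mathbb L_k=\{L\in\mathbb L:\ N\le k+1,\ \|L\|\le k,\ \sigma_{N-1}(L)\ge 1/k\}$$
increase to $\mathbb L$. Here $\sigma_{N-1}$ is the second smallest singular value.

We use the Lévy–Itô decomposition, Itô's formula and the Itô isometry for jump processes as in [13].

## II. Problem formulation

Consider $N$ identical agents
$$dx_i=(Ax_i+Bu_i)\,dt+E\,d\omega_i,\qquad y_i=Cx_i,\tag{1}$$
with $x_i\in\mathbb R^n$. The $\omega_i$ are independent copies of a zero-mean Lévy process with $\mathbf E\,\omega_i(1)\omega_i(1)^T=I$. Thus $\dot\omega_i$ is white noise with unit power spectral density. We can write
$$E\omega_i=Gw_i+J_i,\qquad J_i(t)=\int_0^t\!\!\int z\,\tilde{\mathcal N}_i(d\tau,dz).\tag{2}$$
Here $w_i$ is a standard Brownian motion and $G\in\mathbb R^{n\times g}$ has full column rank, with $g=0$ allowed. The Poisson random measure $\mathcal N_i$ is independent of $w_i$ and has intensity $dt\,\nu(dz)$, and $\tilde{\mathcal N}_i=\mathcal N_i-dt\,\nu(dz)$. We have $EE^T=GG^T+\int zz^T\nu(dz)$. The jump part may be asymmetric and of infinite variation.

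As in [1], we make the following assumption.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalues in the open right half plane.

Agent $i$ has access to
$$\zeta_i=\sum_j\ell_{ij}y_j,\qquad \hat\zeta_i=\sum_j\ell_{ij}\xi_j,$$
where $\xi_j$ is the message of agent $j$. A *protocol* has the form
$$\dot x_{i,c}=f_c(x_{i,c},\zeta_i,\hat\zeta_i),\qquad u_i=F_cx_{i,c},\qquad \xi_i=H_cx_{i,c},\tag{3}$$
where $f_c$ is globally Lipschitz and vanishes at the origin. It is *linear* if $f_c$ is linear. Initial conditions are arbitrary square-integrable random vectors, independent of the disturbances on $[0,\infty)$.

A *scale-free family* is a sequence of protocols, indexed by $\rho=1,2,\dots$ and designed from $(A,B,C,G,\nu)$ alone, with the following property. In the absence of disturbances, each protocol gives $x_i-x_j\to0$ for all $i,j$, all $L\in\mathbb L$ and all initial conditions.

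The family *attains level* $\gamma$ if, for every $L\in\mathbb L$ and $\gamma'>\gamma$, there is a $\rho_0$ such that $\|x_i-x_j\|_{RMS}\le\gamma'$ for all $\rho\ge\rho_0$, all $i,j$ and all initial conditions.

**Problem 1.** The *scale-free stochastic almost state synchronization problem* is to find, if possible, a scale-free family that attains level $0$.

**Remark 1.** For linear protocols this is the problem of [1], except that we do not restrict the dimensions of $x_{i,c}$ and $\xi_i$, which may depend on $\rho$. As in [1], the threshold $\rho_0$ may depend on the graph.

## III. Stochastic almost state synchronization: solvability conditions and protocol design

Let $\mathcal V$ be the largest subspace such that
$$\mathcal V\subseteq\ker C,\qquad A\mathcal V\subseteq\mathcal V+\operatorname{im}G.$$
It consists of the states whose effect on the output can be cancelled through the Gaussian channels. Let $Q$ be the orthogonal projection onto $\mathcal V^\perp$. We call $Qz$ the visible component of a jump $z$.

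**Definition 1.** The jumps are *decodable* if there is an odd Borel map $D:\mathbb R^n\to\mathbb R^n$ with $D(Qz)=z$ for $\nu$-almost every $z$.

Oddness is required because the measurements are relative. With two agents, a jump $z$ of one looks the same as a jump $-z$ of the other.

### A. Protocol design and achievable accuracy

Let $P_\rho>0$ be the stabilizing solution of
$$A^TP_\rho+P_\rho A-\rho P_\rho BB^TP_\rho+I=0.\tag{4}$$
It is the optimal cost matrix for $\int_0^\infty(|x|^2+\rho^{-1}|u|^2)dt$, so it decreases to a limit $P_0\ge0$ as $\rho\to\infty$. By (4), $\rho P_\rho BB^TP_\rho$ is bounded. Hence
$$P_0B=0,\qquad W:=A^TP_0+P_0A+I\ge0.\tag{5}$$

Fix $K$ such that $A_K=A-KC$ is Hurwitz. Extend the disturbances to negative times and define the stationary processes
$$\varepsilon_j(t)=\int_{-\infty}^te^{A_K(t-\tau)}E\,d\omega_j(\tau)=\varepsilon_j^G(t)+\varepsilon_j^J(t),$$
split according to (2). Put
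$$\hat\varepsilon_j(t)=\mathbf E\big[\varepsilon^G_j(t)\,\big|\,C\varepsilon^G_j(\tau),\ \tau\le t\big],\qquad \tilde\varepsilon_j=\varepsilon_j^G-\hat\varepsilon_j,\qquad \bar\varepsilon_j=\varepsilon_j-\tilde\varepsilon_j.$$
Let $Y=Y(G)$ be the covariance of $\tilde\varepsilon_j(t)$, and set
$$\gamma(G)^2=2\operatorname{tr}(E^TP_0E)+2\operatorname{tr}\big(WY(G)\big).\tag{6}$$
We write $Y(E)$ and $\gamma(E)$ for the same quantities when $\omega_j$ is replaced by a standard Brownian motion.

The nonlinear part of the protocol is a *filter*, by which we mean a finite sequence of blocks, identical at all agents. The input $v_i$ of a block is a stack of the filter input and outputs of earlier blocks. There are two kinds of blocks:

- a static block, with output $h(v_i)$, where $h$ is globally Lipschitz and $h(0)=0$;
- a dynamic block $\dot p_i=Mp_i-\alpha\sum_j\ell_{ij}p_j+v_i$, with output $p_i$, where $M$ is Hurwitz and $\alpha\ge0$.

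The *stationary output* of a filter is its output when its input is $LC\varepsilon$ and its dynamic blocks start at $t=-\infty$.

> **Protocol 1.** Given $\rho$, let $F=-\rho B^TP_\rho$, and let $\kappa\ge1$ be as specified after (14). Choose a filter whose stationary output $v^\infty$ satisfies
> $$\big(\mathbf E|v^\infty(0)-L\bar\varepsilon(0)|^2\big)^{1/2}\le1/\kappa\quad\text{for all }L\in\mathbb L_\rho.\tag{7}$$
> Agent $i$ feeds $r_i=\zeta_i-C\hat x_i$ to this filter, obtains the output $v_i$, and uses
> $$\begin{aligned}\dot{\hat x}_i&=A\hat x_i+BF\textstyle\sum_j\ell_{ij}\chi_j+Kr_i,\\ \dot\chi_i&=A\chi_i+Bu_i+\kappa\big(\hat x_i+v_i-\textstyle\sum_j\ell_{ij}\chi_j\big),\\ u_i&=F\chi_i.\end{aligned}\tag{8}$$
> The message $\xi_i$ consists of $\chi_i$ and the states of the filter.

This protocol has the form (3). The structure of (8) is that of Protocol 2 in [1], with the correction $v_i$ added.

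**Theorem 1.** *Consider the MAS (1) under Assumption 1.*

1. *For every protocol (3) and every $L\in\mathbb L$, there is an initial condition for which $\|x_i-x_j\|_{RMS}\ge\gamma(G)$ for all $i\ne j$.*
2. *If the jumps are decodable, then a filter satisfying (7) exists, and Protocol 1 is a scale-free family that attains level $\gamma(G)$.*
3. *Whatever the law of the noise, the smallest level attained by a scale-free family of linear protocols is $\gamma(E)$.*

The proof uses four lemmas. The first collects facts about the Gaussian part. Its item 2 is a form of the classical criterion in [6], [7], and we include a proof for completeness.

**Lemma 1.**

1. *$\hat\varepsilon_j$ is a mean-square limit of outputs of stable, strictly proper, rational filters driven by $C\varepsilon_j^G$.*
2. *$Y=0$ if and only if*
$$\operatorname{rank}\begin{pmatrix}sI-A&-G\\C&0\end{pmatrix}=n+g\quad\text{whenever }\operatorname{Re}s>0.\tag{9}$$
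3. *Let $\mathcal Y_t$ be generated by all $C\varepsilon_j^G(\tau)$ and $\varepsilon_j^J(\tau)$ with $\tau\le t$. Then $\mathbf E[\tilde\varepsilon_j(t)\mid\mathcal Y_t]=0$, and*
$$m_j(t)=E\omega_j(t)-\tilde\varepsilon_j(t)+\tilde\varepsilon_j(0)+\int_0^tA\tilde\varepsilon_j\,d\tau$$
*are independent $\mathcal Y_t$-martingales with covariance $t\Lambda$, where $\Lambda=AY+YA^T+EE^T$.*

*Proof.* 1) A Gaussian conditional expectation is the projection onto the closed linear span of the observations. For $h>0$, the impulse response of $(1+hs/k)^{-k}$ is a probability density that concentrates at $h$ as $k\to\infty$. The outputs of these filters therefore converge to $C\varepsilon^G_j(t-h)$.

2) If $g=0$, both statements hold, by detectability. Otherwise let $\Theta=(sI-A_K)^{-1}G$ and $\Psi=C\Theta$. By item 1,
$$\operatorname{tr}Y=\inf_H\|\Theta-H\Psi\|_{H_2}^2,$$
where $H$ is stable, strictly proper and rational. Condition (9) says that $\Psi(s)$ is injective for $\operatorname{Re}s>0$.

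Suppose $\Psi(s_0)a=0$ with $a\neq0$ and $\operatorname{Re}s_0>0$. Then $(\Theta-H\Psi)(s_0)a=\Theta(s_0)a\ne0$ for all $H$. Evaluation at $s_0$ is bounded on $H_2$, so $Y\ne0$.

If (9) holds, the Smith–McMillan form gives a rational left inverse $\Psi^\dagger$ without poles in the open right half plane. Let $s_1,s_2,\dots$ be its imaginary poles, and put
$$\psi_\delta(s)=(1+\delta s)^{-k}\prod_l\Big(\frac{s-s_l}{s-s_l+\delta}\Big)^k.$$
For $k$ large, $H=\psi_\delta\Theta\Psi^\dagger$ is admissible and $\Theta-H\Psi=(1-\psi_\delta)\Theta$. On the imaginary axis $|\psi_\delta|\le1$, and $\psi_\delta\to1$ almost everywhere as $\delta\downarrow0$. Hence $Y=0$.

3) The first claim follows from the independence of the noises. Future increments of $\omega_j$ are independent of $\mathcal Y_t$, so the increments of $m_j$ after time $t$ have zero conditional mean. Since $C\tilde\varepsilon_j=0$, we also have
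$$d\bar\varepsilon_j=A_K\bar\varepsilon_j\,dt+dm_j.$$
Thus $m_j$ is adapted and is a martingale. It depends only on $\omega_j$ and has stationary increments, so its covariance is $t\Lambda$ for some $\Lambda$.

If $X$ is the covariance of $\varepsilon_j$, then that of $\bar\varepsilon_j$ is $X-Y$. Stationarity gives
$$A_KX+XA_K^T+EE^T=0,\qquad A_K(X-Y)+(X-Y)A_K^T+\Lambda=0.$$
Subtract these equations and use $CY=0$. ∎

To construct the filter, we describe what filters can approximate. A *signal* assigns to each $L\in\mathbb L$ a process $v=(v_1,\dots,v_N)$. We require that $v(t)$ be a square-integrable, time-invariant function of the noise increments up to time $t$, and that it be mean-square continuous in $(L,t)$. Convergence of signals means convergence in each seminorm
$$\|v\|_k=\sup_{L\in\mathbb L_k}\big(\mathbf E|v(0)|^2\big)^{1/2}.$$
Let $\mathcal R$ be the closure, among signals, of the set of stationary outputs of filters.

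Each block maps signals to signals and is Lipschitz in each seminorm. For a dynamic block, this holds because its impulse response is $e^{-\alpha Lt}\otimes e^{Mt}$. Consequently, **$\mathcal R$ is closed under stacking, under both kinds of blocks, and under limits.**

**Lemma 2.** *Let $v$ and $v'$ be signals.*

1. *If $v\in\mathcal R$ and $dv=v'dt$, then $v'\in\mathcal R$.*
2. *If $v\in\mathcal R$, then $Lv\in\mathcal R$ and $\mathbf 1\pi^Tv\in\mathcal R$.*
3. *If $Lv\in\mathcal R$, then $\Pi v\in\mathcal R$.*

*Proof.* The block $\dot p=\lambda(v-p-\alpha Lp)$ has the stationary response
$$\int_0^\infty e^{-\tau}e^{-\alpha L\tau}v(t-\tau/\lambda)\,d\tau.$$
As $\lambda\to\infty$, this converges to $U_\alpha v$, where $U_\alpha=(I+\alpha L)^{-1}$ is row stochastic. So $U_\alpha$ preserves $\mathcal R$.

Write $T_\lambda$ for this block with $\alpha=0$. Item 1 follows from $\lambda(v-T_\lambda v)=T_\lambda v'\to v'$.

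As $\alpha\to0$, we have $\alpha^{-1}(I-U_\alpha)=U_\alpha L\to L$. As $\alpha\to\infty$,
$$U_\alpha-\mathbf 1\pi^T=U_\alpha\Pi=\alpha^{-1}(I-U_\alpha)(L+\mathbf 1\pi^T)^{-1}\to0,$$
and hence $\alpha U_\alpha L=I-U_\alpha\to\Pi$. These limits are uniform on each $\mathbb L_k$, which proves items 2 and 3. ∎

Put $\eta=\Pi\varepsilon$. A jump $z$ of agent $j$ changes $\eta_i$ by $\Pi_{ij}z$, and agent $i$ does not know $\Pi_{ij}$. The next lemma shows that the agents can nevertheless apply any odd function to the unscaled jump.

**Lemma 3.** *Let $R\in\mathbb R^{q\times n}$ satisfy $R\eta\in\mathcal R$. Let $f$ be an odd vector-valued Borel map on $\mathbb R^q$ with $\int|f(Rz)|^2\nu(dz)<\infty$, and let $M$ be Hurwitz. Define*
$$o_j(t)=\int_{-\infty}^t\!\int e^{M(t-\tau)}f(Rz)\,\tilde{\mathcal N}_j(d\tau,dz).$$
*Then $\Pi o\in\mathcal R$.*

*Proof.* By the Itô isometry, $o$ depends continuously on $f\circ R\in L^2(\nu)$. The sum of the images of $\nu$ under $R$ and $-R$ is a symmetric Radon measure on $\mathbb R^q\setminus\{0\}$. Smooth compactly supported functions are dense in its $L^2$ space, and taking the odd part is a contraction. Since $f(0)=0$, we may assume that $f$ is smooth, odd and supported in $\{1/b\le|a|\le b\}$ for some $b>1$.

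*Step 1: removing the unknown factor.* Fix $\delta>0$. Choose a smooth $\psi$ with values in $[0,1]$ that equals $0$ on $[0,\delta]$ and $1$ on $[2\delta,\infty)$. Choose a smooth, compactly supported $\beta\ge0$ with $\beta(a)=|a|^2$ for $|a|\le1/\delta$. For $a\in\mathbb R^q$ and $\mu\ge0$, define
$$\phi(a,\mu)=\psi(|a|)\,\theta f(a/\theta),\qquad\theta=\frac{|a|^2}{|a|^2+\mu},$$
with $\phi(0,\mu)=0$. If $\phi\ne0$, then $|a|\ge\delta$ and $|a|+\mu/|a|\le b$. So $\phi$ is smooth and compactly supported, and $|\phi|\le\sup|f|$. For $p=(p_1,\dots,p_N)$, let
$$\Phi_i(p)=\phi\Big(p_i,\sum_l\pi_l\beta(p_l)\Big).$$

Let $z^j=(\Pi_{lj}Rz)_{l=1}^N$ be the jump of $R\eta$ caused by a jump $z$ of agent $j$. Suppose that $|Rz|\le1/\delta$. Since $|\Pi_{ij}|$ equals $\pi_j$ or $1-\pi_j$,
$$\sum_l\pi_l\beta(\Pi_{lj}Rz)=\pi_j(1-\pi_j)|Rz|^2=|\Pi_{ij}|\,(1-|\Pi_{ij}|)\,|Rz|^2.$$
Therefore $\theta=|\Pi_{ij}|$ whenever $\Pi_{ij}Rz\neq0$. Since $f$ is odd,
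$$\Phi_i(z^j)=\psi(|\Pi_{ij}Rz|)\,\Pi_{ij}f(Rz),$$
and this also holds when $\Pi_{ij}Rz=0$. For every $z$ it follows that
$$|\Phi_i(z^j)-\Pi_{ij}f(Rz)|\le2\delta b\,|f(Rz)|+2\sup|f|\;1_{\{|Rz|>1/\delta\}}.\tag{10}$$
The right side does not depend on $L$ and tends to zero in $L^1(\nu)$ and $L^2(\nu)$ as $\delta\to0$.

Define the signal
$$o^\delta(t)=\sum_j\int_{-\infty}^t\!\int e^{M(t-\tau)}\Phi(z^j)\,\mathcal N_j(d\tau,dz).$$
Since $\sum_j\Pi_{ij}=0$, the compensators cancel in $\Pi o$. Thus (10) gives $o^\delta\to\Pi o$. It remains to show that $o^\delta\in\mathcal R$ for fixed $\delta$.

*Step 2: a signal in $\mathcal R$.* For $\lambda\ge1$, let $p=R\eta-T_\lambda R\eta\in\mathcal R$. Then
$$dp=-\lambda p\,dt+RA_K\eta\,dt+\Pi RE\,d\omega,$$
so $\|p\|_k=O(\lambda^{-1/2})$. By Lemma 2, the signals with the common components
$$\mu=\sum_l\pi_l\beta(p_l),\qquad\mu_1=\sum_l\pi_l\beta'(p_l)p_l$$
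belong to $\mathcal R$. Their values lie in bounded intervals that contain zero and do not depend on $L$. Now
$$(\Phi'(p)p)_i=\partial_a\phi(p_i,\mu)\,p_i+\partial_\mu\phi(p_i,\mu)\,\mu_1.$$
After $\mu$ and $\mu_1$ are clipped to those intervals, the right side is a static block. Hence
$$o^{\delta,\lambda}(t)=\lambda\int_{-\infty}^te^{M(t-\tau)}\Phi'(p)p\,d\tau$$
belongs to $\mathcal R$.

*Step 3: the limit $\lambda\to\infty$.* Itô's formula gives
$$\begin{aligned}\lambda\Phi'(p)p\,dt={}&-d\Phi(p)+\Phi'(p)RA_K\eta\,dt+\Phi'(p)\,\Pi RG\,dw\\&+\Gamma(p)\,dt+\sum_j\int\big[\Phi(p_-+z^j)-\Phi(p_-)\big]\tilde{\mathcal N}_j(dt,dz).\end{aligned}\tag{11}$$
Here $p_-$ is the left limit and, with $g_l$ denoting the columns of $\Pi\otimes RG$,
$$\Gamma(p)=\tfrac12\sum_l\Phi''(p)[g_l,g_l]+\sum_j\int\big[\Phi(p+z^j)-\Phi(p)-\Phi'(p)z^j\big]\nu(dz).$$
The map $\Phi$ vanishes near zero. It and its first three derivatives are bounded uniformly on $\mathbb L_k$. Since $\int|z|^2\nu(dz)<\infty$, there is a $c$, independent of $\lambda$ and of $L\in\mathbb L_k$, such that
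$$|\Phi(p)|+\|\Phi'(p)\|\le c\min(1,|p|),\qquad|\Gamma(p)-\Gamma(0)|\le c|p|,$$
$$|\Phi(p+z^j)-\Phi(p)-\Phi(z^j)|\le c|p||z|.$$
Moreover, $\Gamma(0)=\sum_j\int\Phi(z^j)\nu(dz)$.

Integrate (11) against $e^{M(t-\tau)}$. The first term on the right is $O(\|p\|_k)$ by integration by parts, and so is the third by the Itô isometry. The second tends to zero uniformly on $\mathbb L_k$, because $|\eta|\le\|\Pi\||\varepsilon|$ and, for every $h>0$,
$$\mathbf E\big[\min(1,|p|^2)|\varepsilon|^2\big]\le h^2\,\mathbf E|p|^2+\mathbf E\big[|\varepsilon|^21_{\{|\varepsilon|>h\}}\big].$$
The last two terms together differ from $o^\delta$ by $O(\|p\|_k)$. Thus $o^{\delta,\lambda}\to o^\delta$, and $o^\delta\in\mathcal R$. ∎

**Lemma 4.** *If the jumps are decodable, then $L\bar\varepsilon\in\mathcal R$.*

*Proof.* We follow the invariant subspace algorithm [14]. The subspaces
$$\mathcal V_0=\ker C,\qquad\mathcal V_{l+1}=\mathcal V_l\cap A^{-1}(\mathcal V_l+\operatorname{im}G)$$
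decrease to $\mathcal V$ in finitely many steps. We show by induction that $R\eta\in\mathcal R$ for every matrix $R$ that vanishes on $\mathcal V_l$. It suffices to find one such matrix whose kernel is exactly $\mathcal V_l$.

For $l=0$, we have $LC\varepsilon\in\mathcal R$, so $C\eta\in\mathcal R$ by Lemma 2.

Assume the claim for $l$. Choose $R$ and $S$ with $\ker R=\mathcal V_l$ and $\ker S=\mathcal V_l+\operatorname{im}G$. Then $S\eta\in\mathcal R$, and $SG=0$ gives
$$d(S\eta)=SA_K\eta\,dt+\Pi S\,dJ.$$
Apply Lemma 3 to $S$, with $f$ the identity and $M=-I$. This gives $\Pi o\in\mathcal R$ with $d(\Pi o)=-\Pi o\,dt+\Pi S\,dJ$. Therefore
$$d(S\eta-\Pi o)=(SA_K\eta+\Pi o)\,dt,$$
and $SA_K\eta\in\mathcal R$ by Lemma 2. Since $A_K=A$ on $\mathcal V_l$, the matrix obtained by stacking $R$ and $SA_K$ has kernel $\mathcal V_{l+1}$. This completes the induction.

Thus $Q\eta\in\mathcal R$. Lemma 3 with $R=Q$, $f=D$ and $M=A_K$ gives $\Pi\varepsilon^J\in\mathcal R$, and hence $L\varepsilon^J\in\mathcal R$. Then
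$$LC\varepsilon^G=LC\varepsilon-CL\varepsilon^J\in\mathcal R.$$
Identical linear filters at all agents commute with $L$, so Lemma 1 gives $L\hat\varepsilon\in\mathcal R$. Finally, $\bar\varepsilon=\hat\varepsilon+\varepsilon^J$. ∎

*Proof of Theorem 1.* Let $\bar x_j=x_j-\tilde\varepsilon_j$. Lemma 1 and (6) give
$$d\bar x_j=(A\bar x_j+Bu_j)\,dt+dm_j,\qquad\gamma(G)^2=2\operatorname{tr}Y+2\operatorname{tr}(P_0\Lambda).\tag{12}$$

*Item 1.* Take $x_j(0)=\varepsilon_j(0)$ and $x_{j,c}(0)=0$. Then $\check x_j=x_j-\varepsilon_j$ satisfies
$$\dot{\check x}_j=A\check x_j+Bu_j+KC\varepsilon_j,\qquad\check x_j(0)=0,\qquad y_j=C\check x_j+C\varepsilon_j.\tag{13}$$
Equations (3) and (13) form a Lipschitz differential equation driven by $C\varepsilon$. Hence $u_j$ and $\bar x_j=\check x_j+\bar\varepsilon_j$ are adapted to $\mathcal Y_t$. For $i\ne j$ and $\bar x_{ij}=\bar x_i-\bar x_j$, this yields
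$$\mathbf E|x_i-x_j|^2=\mathbf E|\bar x_{ij}|^2+2\operatorname{tr}Y.$$
Let $V=\mathbf E\,\bar x_{ij}^TP_0\bar x_{ij}$. By (5) and (12),
$$\dot V=\mathbf E\,\bar x_{ij}^T(W-I)\bar x_{ij}+2\operatorname{tr}(P_0\Lambda)\ge2\operatorname{tr}(P_0\Lambda)-\mathbf E|\bar x_{ij}|^2.$$
If $\|\bar x_{ij}\|_{RMS}^2<2\operatorname{tr}(P_0\Lambda)$, then $V\to\infty$. This contradicts $V\le\|P_0\|\,\mathbf E|\bar x_{ij}|^2$, and item 1 follows.

*Item 2.* By Lemma 4, a filter satisfying (7) exists for every $\kappa$. The observer error $\bar e=Lx-\hat x$ satisfies
$$d\bar e=A_K\bar e\,dt+LE\,d\omega,\qquad r=C\bar e.$$
So $\bar e-L\varepsilon\to0$ in mean square as $t\to\infty$. Passing through the blocks one at a time, we also get $v-v^\infty\to0$ in mean square. Consequently, for $L\in\mathbb L_\rho$,
$$\hat x+v=L\bar x+\Delta,\qquad\Delta=v-\bar e+L\tilde\varepsilon,\qquad\|\Delta\|_{RMS}\le1/\kappa.$$
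With $e=\bar x-\chi$ and $A_F=A+BF$, the closed loop is
$$\begin{aligned}de&=(I\otimes A-\kappa L\otimes I)e\,dt-\kappa\Delta\,dt+dm,\\ d\bar x&=A_F\bar x\,dt-BFe\,dt+dm.\end{aligned}$$

We have $\Pi e^{-Lt}=\Pi e^{-(L+\mathbf 1\pi^T)t}$. By compactness, $\|\Pi e^{-Lt}\|\le c\,e^{-at}$ on $\mathbb L_\rho$ for some $a,c>0$. If $\kappa\ge\max(1,2\|A\|/a)$, then
$$\|\Pi e^{-\kappa Lt}\otimes e^{At}\|\le c\,e^{-a\kappa t/2}.$$
Variation of constants gives $\|\Pi e\|_{RMS}=O(\kappa^{-1/2})$, uniformly on $\mathbb L_\rho$. Up to a term with RMS norm $O(\kappa^{-1/2})$, the difference $x_i-x_j$ therefore equals
$$\tilde\varepsilon_i-\tilde\varepsilon_j+\int_0^te^{A_F(t-\tau)}\,d(m_i-m_j).$$
The integral is $\mathcal Y_t$-measurable, so it is orthogonal to $\tilde\varepsilon_i-\tilde\varepsilon_j$. Its mean square is at most $2\operatorname{tr}(P_\rho\Lambda)$, because $A_F^TP_\rho+P_\rho A_F+I\le0$. Thus, on $\mathbb L_\rho$,
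$$\|x_i-x_j\|_{RMS}\le\big(2\operatorname{tr}Y+2\operatorname{tr}(P_\rho\Lambda)\big)^{1/2}+c_\rho\kappa^{-1/2}.\tag{14}$$
The constant $c_\rho$ does not depend on $\kappa$, the filter, $L$ or the initial conditions. We choose $\kappa\ge\max(1,2\|A\|/a,\rho^2c_\rho^2)$. The right side of (14) then tends to $\gamma(G)$ as $\rho\to\infty$, and each $L\in\mathbb L$ belongs to $\mathbb L_\rho$ for all large $\rho$.

Now remove the disturbances and take any $\rho$ and any $L\in\mathbb L$. Then $\bar e\to0$ and hence $v\to0$. The closed-loop equations hold with $\bar x=x$, $m=0$ and $\Delta=v-\bar e\to0$. By Assumption 1, $e^{At}$ grows at most polynomially, so $\Pi e^{-\kappa Lt}\otimes e^{At}$ decays exponentially. Hence $\Pi e\to0$, and $\Pi x\to0$ because $A_F$ is Hurwitz.

*Item 3.* Under a linear protocol, second moments do not change when the $\omega_j$ are replaced by standard Brownian motions. Item 1 then gives the lower bound $\gamma(E)$. For Brownian noise, $\bar\varepsilon=\hat\varepsilon$, and Lemma 1 provides a linear filter satisfying (7). With this filter, Protocol 1 is linear and attains $\gamma(E)$. ∎

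### B. Solvability conditions

**Theorem 2.** *Consider the MAS (1) under Assumption 1.*

1. *Problem 1 is solvable **if and only if***

   *(a) $\operatorname{im}E\subseteq\operatorname{im}B$;*

   *(b) $(A,G,C,0)$ is left invertible and has no invariant zeros in the open right half plane, that is, (9) holds;*

   *(c) the jumps are decodable.*

2. *Under these conditions, Protocol 1 solves Problem 1.*

*Proof.* Condition (a) and (5) give $P_0E=0$. Condition (b) and Lemma 1 give $Y=0$. Hence $\gamma(G)=0$, and under (c) Theorem 1 proves sufficiency and item 2.

For necessity, suppose that some family attains level $0$. We use only the graph with $N=2$ and $a_{12}=a_{21}=1$.

*Condition (a).* Let $a^TB=0$. Integrating the equation for $a^T(x_1-x_2)$ over $[t,t+1]$ and letting $t\to\infty$ gives
$$\sqrt2\,|E^Ta|\le\big(2|a|+|A^Ta|\big)\,\|x_1-x_2\|_{RMS}.$$
Hence $a^TE=0$.

*Condition (b).* Theorem 1 gives $\gamma(G)=0$. Both terms of $\gamma(G)^2$ in (12) are nonnegative, so $Y=0$, and Lemma 1 gives (9).

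*Condition (c).* The process $\varepsilon_{12}=\varepsilon_1-\varepsilon_2$ satisfies
$$d\varepsilon_{12}=A_K\varepsilon_{12}\,dt+\sqrt2\,G\,dw_{12}+dJ_{12}.$$
Here $w_{12}$ is a standard Brownian motion, and $J_{12}=J_1-J_2$ has the symmetric Lévy measure $\nu_s(\cdot)=\nu(\cdot)+\nu(-\,\cdot)$.

Take the initial condition used in (13). Then $\check x_1-\check x_2$ and the two protocol states solve an equation driven by $C\varepsilon_{12}$ alone. So $\mathbf E|x_1(t)-x_2(t)|^2$ is at least the minimal mean-square error in estimating $\varepsilon_{12}(t)$ from the past of $C\varepsilon_{12}$. This error depends on neither $t$ nor the protocol, so it is zero. By right continuity, the path of $\varepsilon_{12}$ on $[0,1]$ is almost surely determined by $C\varepsilon_{12}$ on $(-\infty,1]$. The same is then true of the jumps of $J_{12}$ in $(0,1]$.

We next show that these jumps are determined by $QJ_{12}$ on $[0,1]$. Choose $T$ such that $A_T=A_K+\sqrt2\,GT$ leaves $\mathcal V$ invariant, and put
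$$w'(t)=w_{12}(t)-\int_0^tT\varepsilon_{12}\,d\tau.$$
Since $QA_T=QA_TQ$,
$$d(Q\varepsilon_{12})=QA_T(Q\varepsilon_{12})\,dt+\sqrt2\,QG\,dw'+d(QJ_{12}).$$
Let $\mathcal H$ be generated by the noise up to time $0$. Since $C=CQ$, the output on $(-\infty,1]$, and hence the jumps in $(0,1]$, are determined by $(\mathcal H,w',QJ_{12})$.

We use Girsanov's theorem under Beneš's condition [15, Theorem 3.5.1 and Corollary 3.5.16]. It states that a Brownian motion $w$ on $[0,1]$, shifted by a progressively measurable drift bounded by $c(1+\max_{\tau\le t}|w(\tau)|)$, is a Brownian motion under the equivalent probability measure given by the exponential density. Conditionally on $(\mathcal H,J_{12})$, the drift $T\varepsilon_{12}$ satisfies this bound, so the density has conditional mean one. We obtain an equivalent measure under which $\mathcal H$, $w'$ and $J_{12}$ are independent and $J_{12}$ keeps its law.

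A function of $J_{12}$ that is determined by $QJ_{12}$ and by data independent of $J_{12}$ is determined by $QJ_{12}$ alone, as one sees by taking conditional expectations. Hence the jumps in $(0,1]$ are almost surely determined by $QJ_{12}$.

For $h>0$, the number of these jumps in $\mathcal V\cap\{|z|>h\}$ is a Poisson variable independent of $QJ_{12}$. It must therefore be constant, which gives $\nu_s(\mathcal V)=0$.

Now consider a shell $\{2^k\le|Qz|<2^{k+1}\}$, $k\in\mathbb Z$, of positive $\nu_s$-measure. This measure is finite. Condition on a jump in the shell occurring in $(0,1]$, and let $Z$ be the first such jump. Its law is the normalized restriction of $\nu_s$ to the shell, and it is independent of its time and of all other jumps. The path $QJ_{12}$ is determined by $QZ$ and those other data. By the same independence argument, $Z$ is almost surely a Borel function of $QZ$.

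Joining the shells gives a Borel map $D_0$ with $D_0(Qz)=z$ for $\nu_s$-almost every $z$. By symmetry, also $D_0(-Qz)=-z$ almost everywhere. So $D(a)=\frac12\big(D_0(a)-D_0(-a)\big)$ satisfies Definition 1. ∎

**Corollary 1.** *Let Assumption 1 hold and let $\operatorname{im}E\subseteq\operatorname{im}B$.*

1. *If $(C,A)$ is observable and the noise has no Gaussian part, then Problem 1 is solvable.*
2. *Suppose that $\omega_i$ is scalar, its Gaussian part has intensity $\sigma^2\in[0,1]$, and $C(sI-A)^{-1}E\not\equiv0$. Then the smallest attainable level is $\sigma$ times the smallest level attainable by linear protocols.*

*Proof.* In the first case (9) holds and $\mathcal V=0$, so $D$ can be the identity.

In the second case $E\notin\mathcal V$. Otherwise $\mathcal V$ would be an $A$-invariant subspace of $\ker C$ containing $E$, and the transfer function would vanish. So $Q$ is injective on $\operatorname{im}E$, and a linear $D$ exists. Since $Y(G)=\sigma^2Y(E)$ and $P_0E=0$, we have $\gamma(G)=\sigma\gamma(E)$. Now apply Theorem 1. ∎

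**Remark 2.** For Gaussian noise, condition (c) is vacuous and nonlinear protocols bring no improvement. Theorem 2 then gives the conditions of [1], provided that "minimum phase" allows zeros on the imaginary axis. For full-state coupling, (b) and (c) always hold and $Y(G)=Y(E)=0$. An improvement therefore requires both jumps and partial-state coupling.

**Remark 3.** Each protocol tolerates small measurement errors. Fix $\rho$ and $L\in\mathbb L_\rho$, and add an error of RMS norm $h$ to $\zeta$. Since all blocks are Lipschitz, $\Delta$ and the bound (14) change by $O(h)$. The constant depends on $\rho$. The filter is obtained from nested limits, and we do not estimate how fast its gains or its order grow with $\rho$.

## IV. Examples

**Case I: an unstable zero.** Take the triple integrator of [1] with a different output:
$$A=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad B=E=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad C=\begin{pmatrix}-1&1&0\end{pmatrix}.$$
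The transfer function is $(s-1)/s^3$. In the notation of Lemma 1, the closure of the functions $H\Psi$ consists of the $H_2$ functions that vanish at $s=1$. The optimal error is therefore $2\Theta(1)/(s+1)$, with $\Theta(1)=(1,1,1)^T$. So every entry of $Y(E)$ equals $2$.

The limit of (4) gives $W=cc^T$ with $c=(1,\sqrt3,1)^T$. Hence $\gamma(E)=4+2\sqrt3\approx7.46$, and no linear protocol guarantees a smaller RMS error on any graph in $\mathbb L$. By Corollary 1, Protocol 1 attains $(4+2\sqrt3)\sigma$. For compensated Poisson noise this level is zero.

**Case II: two disturbances and one output.** Let
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=E=I,\qquad C=\begin{pmatrix}1&0\end{pmatrix},$$
and let the two noise channels be independent. The system is not left invertible, so linear protocols fail.

If the first channel has no Gaussian part, then $\mathcal V=0$ and (9) holds, so Problem 1 is solvable whatever the second channel is. If the first channel has a Gaussian part, then $\mathcal V=\ker C$. A Gaussian part in the second channel then violates (b), and jumps in it violate (c). Thus the problem is solvable exactly when the first channel has no Gaussian part.

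**Case III: the role of oddness.** Keep $A$, $B$ and $C$ from Case II and take $G=(1,1)^T$. Let jumps $(a,a^2)^T$ occur at Poisson times, and let $E$ be the square root of the resulting covariance. The Gaussian subsystem has the transfer function $(s+1)/s^2$, so (a) and (b) hold. Here $\mathcal V=\ker C$.

If $a$ is uniform on $[0,1]$, the map $D(z)=(z_1,z_1|z_1|)^T$ decodes the jumps and Problem 1 is solvable. If $a$ is uniform on $[-1,1]$, each jump is still determined by its visible component. However, no odd decoder exists, and the problem is unsolvable.

## V. Conclusion

Under Assumption 1, we characterized scale-free stochastic almost state synchronization for identical linear agents driven by square-integrable Lévy noise of known law. Input matching is necessary for nonlinear protocols as well as linear ones. Left invertibility and the absence of unstable zeros are required only of the Gaussian part, while the jumps must be decodable by an odd map. For decodable jumps, the best accuracy is given by (6). Two questions remain open: the best accuracy when the jumps are not decodable, and the gains needed to reach a prescribed accuracy.
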